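\documentclass[12pt]{article}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{geometry}
\usepackage[title]{appendix}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\ch}{\operatorname{Ch}}

\title{The Law of Demand for Merit Scholarships}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Does a college that pays larger merit scholarships enroll more and better students? We consider stable matchings when every student is eligible for every scholarship and prefers more aid at a given school. A larger scholarship, or a tuition cut, can lower enrollment even with quasi-linear utility and a common merit ranking. We determine what remains of the law of demand. For two scholarship menus, one inequality, applied in both directions, describes exactly the enrollments that some market can produce. It implies that raising awards loses at most half of enrollment, and this bound is attained. For any finite list of menus, enrollments arise in some market, up to replication, if and only if they satisfy a system of inequalities indexed by submodular functions. Comparing the menus in pairs is not enough. Under a common ranking and a fixed capacity, we obtain two further characterizations. A given reform weakly improves the class in every market if and only if no withdrawn award exceeds the smallest award on the new menu. Every increase in awards weakly improves the class, whatever the rivals' capacities and the students' tastes for the college, if and only if preferences over the other options are single-crossing in merit.
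\end{abstract}

\section{Introduction}\label{sec:intro}

Several centralized admissions systems fill one program on more than one set of financial terms. Hungarian programs have state-funded and self-funded seats \citep{biro}, and Turkish foundation universities have full and partial tuition waivers \citep{huang}. \citet{huang} shows that, if schools rank students alike and everyone is eligible for aid, a school that attaches a new scholarship to some of its unaided seats always obtains a weakly better class. But a school must also decide how large its awards should be, and every change in tuition changes what its seats are worth. We ask whether a school that pays more gets more.

It need not. A larger scholarship can attract a strong student from a rival. She takes the scholarship from a second student, who will not come without it. She also frees a seat at the rival for a third student, who would otherwise have paid full tuition. The school gains one student and loses two (Example~\ref{ex:giffen}). This requires no income effects, no disagreement among schools, and no multiplicity of stable matchings.

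We therefore look for the restrictions that stability does place on demand. We work throughout in Huang's model with universal eligibility. A school's \emph{menu} lists the award attached to each of its seats. We vary the menu of one school and hold the rest of the market fixed.

Theorem~\ref{thm:pair} settles the comparison of two menus. Merge them, counting shared awards once. If the old menu enrolls $x$ students, then every seat of the new menu that is among the $x$ best seats of the merged list is filled. This condition and its mirror image are the only restrictions, even with a common ranking and quasi-linear utility. Consequently, raising awards can cost half of enrollment and no more. If a school varies the amount of $c$ equal scholarships, its enrollment can follow any path that stays between $c$ and its capacity and within a band of width $c$.

Our main result, Theorem~\ref{thm:all}, treats any finite list of menus. Every submodular function on the set of observations yields an inequality between the menus and the enrollments. The inequality refers to nothing else in the market. Conversely, if all these inequalities hold, then some replica of the data is generated by a market with school-specific rankings. Six menus with three seats each show that the system is strictly stronger than the two-menu test.

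We then turn to merit, under a common ranking and a fixed capacity. Theorem~\ref{thm:reform} gives, for each reform, the exact fraction of total merit that the school is sure to keep. It also shows that a reform is safe in every market precisely when no withdrawn award exceeds the smallest award on the new menu. Thus a school with a \$5,000 scholarship and many unaided seats can safely add a \$7,000 scholarship, but cannot safely raise the existing one to \$7,000. Theorem~\ref{thm:sc} identifies the preferences for which all increases are safe: students' choices among the other options must be single-crossing in merit. Their tastes for the school itself are unrestricted.

\subsection*{Related Literature}

The closest papers are \citet{huang} and \citet{hkn}. We take the model, the choice rule and the welfare criterion from Huang, who studies the introduction of a scholarship level. The sufficiency part of Huang's Theorem~2 is the case of our Theorem~\ref{thm:reform} in which only zero awards are withdrawn. \citet{hkn} study a school that rises in students' preferences in a market without contracts. They show that its class may become worse under any stable mechanism. They also show that its enrollment does not fall, and that its class does not become worse when schools rank students alike. In our terms, their school pays the same award on every seat. Both positive conclusions fail once it has two award levels.

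\citet{al} study how a change in a school's quality acts through its rivals' cutoffs in a continuum economy. \citet{biro} hold financial terms fixed and compare merit-based allocations with other stable allocations. As they do, we analyze merit-based allocations by treating each financial term as a separate program. The inequality in Theorem~\ref{thm:pair} is then a short consequence of the classical comparative statics of entry \citep{kc,gs85,rs}. The work in that theorem lies in the converse.

\citet{ech} and \citet{elsy} characterize the testable implications of stability when the matching is observed, for individuals or for types. In Theorem~\ref{thm:all}, the observer sees only one school's offers and head counts. Our constructions use the correspondence between stable matchings and networks of comparator gates due to \citet{ms} and \citet{sub}. The duality between submodular inequalities and union--intersection exchanges is standard; see, for example, \citet{stu}. Example~\ref{ex:k4} uses the matroid of the complete graph on four vertices, which \citet{opl} use to separate gross substitutes from endowed assignment valuations. The condition in Theorem~\ref{thm:sc} adapts the single-crossing property of voting theory \citep{gans} to the presence of an outside option.

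Section~\ref{sec:model} sets up the model. Section~\ref{sec:enroll} treats enrollment, Section~\ref{sec:welfare} treats merit, and Section~\ref{sec:conclude} concludes. Appendix~\ref{sec:appen} contains the proofs.

\section{Model}\label{sec:model}

There are finite sets of students $\mathcal I$ and schools $\mathcal S$, and a finite set of amounts $M\subset\mathbb R_+$ containing $0$. School $t$ assigns distinct merit scores $\pi_t(i)\ge0$ to the students. There is a \emph{common ranking} if all schools' scores induce the same order.

A \emph{menu} for school $t$ is a finite, possibly empty, multiset of amounts, with one \emph{award} for each seat. An unaided seat has award $0$. Write $n_t(m)$ for the number of awards equal to $m$, so that the capacity is $q_t=\sum_m n_t(m)$. The school offers every student the contract $(t,0)$ and each contract $(t,m)$ with $n_t(m)>0$. It uses the \emph{scholarship choice rule} $\ch_t$ of \citet{huang}. The rule goes through the positive amounts in decreasing order. At amount $m$ it takes up to $n_t(m)$ of the best applicants for $(t,m)$ who have not yet been taken. It then fills what is left of $q_t$ with the best remaining applicants for $(t,0)$.

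We single out a school $s$ and call the others \emph{rivals}. Student $i$ has a strict preference $\succ_i$ over the rivals' contracts, the contracts $(s,m)$ for $m\in M$, and the outside option $\emptyset$. Preferences satisfy \emph{within-school monotonicity}: $(t,m)\succ_i(t,m')$ whenever $m>m'$. They are \emph{quasi-linear} if they are represented by $v_i(t)+m$, with $\emptyset$ worth zero. If no rival offers a scholarship, all preferences in the model are quasi-linear. Indeed, one can choose $v_i(s)$ to place zero correctly among the numbers $v_i(s)+m$, and then place each $v_i(t)$.

A \emph{market} specifies all of the above except the menu of $s$. A \emph{matching} $\mu$ gives each student an offered contract or $\emptyset$. We write $\mu_i$ for the assignment of student $i$ and $\mu_t$ for the set of contracts signed with school $t$.

\begin{defn}
A matching $\mu$ is \textbf{stable} if
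\begin{enumerate}
\item $\mu_i\succeq_i\emptyset$ for each student $i$ and $\ch_t(\mu_t)=\mu_t$ for each school $t$; and
\item no school $t$ has a nonempty set $Z$ of contracts with distinct students, each strictly preferred by its student to her assignment, such that $Z\subseteq\ch_t(\mu_t\cup Z)$.
\end{enumerate}
\end{defn}

Deferred acceptance produces a stable matching in this model \citep{huang}, so our results apply to its outcome.

We identify a school's menu with its set of \emph{seats} $(m,j)$, where $1\le j\le n_t(m)$. Seat $p=(m,j)$ is \emph{above} seat $p'=(m',j')$, written $p>p'$, if $m>m'$, or if $m=m'$ and $j<j'$. For two menus $X$ and $Y$, the union $X\cup Y$ has the larger of the two multiplicities of each amount, and $X\cap Y$ has the smaller. When $s$ moves from $X$ to $Y$, the awards of $X\setminus Y$ are \emph{withdrawn}. The numbering of seats gives the following fact:
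\begin{equation}\label{eq:seat}
\text{if }p=(m,j)\notin X,\text{ then every seat of }X\text{ with award at least }m\text{ is above }p.
\end{equation}
We call $Y$ \emph{more generous} than $X$ if $|X|=|Y|$ and, for every $k$, the $k$th largest award of $Y$ is at least the $k$th largest award of $X$.

By Lemma~\ref{lem:seats} in the appendix, stable matchings exist, and all stable matchings under a menu $X$ assign the same number of students to $s$. We call this number the \emph{enrollment} $e(X)$. The students occupy the $e(X)$ highest seats of $X$. Under a common ranking the stable matching is unique, and we call the set of students at $s$ its \emph{class}.

\begin{defn}
One set of students \textbf{Gale-dominates} another if, for every $k$, it contains at least as many of the $k$ students with the highest scores $\pi_s$.
\end{defn}

This is equivalent to the rank-by-rank definition in \citet{huang}.

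\section{Enrollment under the Scholarship Choice Rule}\label{sec:enroll}

We begin with the failure of the usual law of demand.

\begin{exmp}\label{ex:giffen}
School $s$ has two seats, and its rival $t$ has one unaided seat. Both rank $i_1$ first, $i_2$ second and $i_3$ third. Utility is quasi-linear, with
\[
\begin{array}{c|rrr}
 & i_1&i_2&i_3\\\hline
v_i(s)&1&-3&1\\
v_i(t)&7&-2&9
\end{array}
\]
Under the menu $\{5,0\}$, student $i_1$ attends $t$, student $i_2$ takes the scholarship, and $i_3$ takes the unaided seat at $s$. Under the menu $\{7,0\}$, student $i_1$ takes the scholarship, $i_2$ stays out, and $i_3$ attends $t$. Enrollment falls from two to one. The same happens under $\{7,2\}$, which is the original menu after a tuition cut of $2$.
\end{exmp}

For menus $X,Y$ and an integer $0\le x\le|X|$, let
\[
\phi_{X,Y}(x):=\text{the number of seats of $Y$ among the $x$ highest seats of $X\cup Y$.}
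\]

\begin{thm}\label{thm:pair}
\leavevmode
\begin{enumerate}
\item[(a)] In every market, $e(Y)\ge\phi_{X,Y}(e(X))$ for all menus $X$ and $Y$.
\item[(b)] Let $(X_r)_{r\in R}$ be a finite list of at least two menus whose pairwise intersections are all equal. This is automatic for two menus. Suppose the integers $0\le e_r\le|X_r|$ satisfy $e_{r'}\ge\phi_{X_r,X_{r'}}(e_r)$ for all $r,r'\in R$. Then $e(X_r)=e_r$ for all $r$ in some market with a common ranking, quasi-linear preferences, and rivals that each have one unaided seat.
\end{enumerate}
\end{thm}

There is another way to read the inequality $y\ge\phi_{X,Y}(x)$. It is vacuous if $y=|Y|$. Otherwise, let $u$ be the $(y+1)$th highest seat of $Y$, which is the best seat left vacant. The inequality says that at least $x$ seats of $X\cup Y$ are above $u$, that is,
\begin{equation}\label{eq:withdrawn}
x-y\le\bigl|\{p\in X\setminus Y:p>u\}\bigr|.
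\end{equation}
The school loses at most one student for each withdrawn award that exceeds its best unclaimed award. A withdrawn award counts even if a larger one replaces it.

\begin{cor}\label{cor:half}
If $Y$ is more generous than $X$, then $\phi_{X,Y}(x)\ge x/2$ for all $x$. Hence $e(Y)\ge e(X)/2$ in every market.
\end{cor}

\begin{cor}\label{cor:curve}
Fix $1\le c\le q$ and amounts $0<m_1<\dots<m_T$, where $T\ge2$. Let $X_r$ have $c$ awards equal to $m_r$ and $q-c$ unaided seats. Integers $e_1,\dots,e_T\in\{0,\dots,q\}$ are the enrollments under these menus in some market if and only if
\[
|e_r-e_{r'}|\le c\quad\text{and}\quad e_{r'}\ge\min\{e_r,c\}\qquad\text{whenever }r<r'.
\]
The market can then be chosen with a common ranking and quasi-linear preferences.
\end{cor}

Enrollment therefore rises weakly with the amount until all $c$ scholarships are taken. After that it can move in either direction any number of times. If $q\ge2c$, it can fall from $2c$ to $c$, so Corollary~\ref{cor:half} is tight.

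\subsection*{Characterizing Enrollment Data}

We now allow arbitrary menus. A \emph{data set} is a finite list $(X_r,e_r)_{r\in R}$ of menus and integers $0\le e_r\le|X_r|$. A market \emph{generates} it if $e(X_r)=e_r$ for all $r$. Its \emph{$N$-fold replica} multiplies every $e_r$, and the number of awards of each amount in every $X_r$, by $N$.

Let $F_r$ be the set of the $e_r$ highest seats of $X_r$, and let $P:=\bigcup_rF_r$. For $p\in P$ and $k\ge1$, define
\begin{align*}
A_p&:=\{r\in R:p\in F_r\},\\
W_p&:=\{r\in R:\text{some }u\in X_r\setminus F_r\text{ satisfies }u\ge p\},\\
E_k&:=\{r\in R:e_r\ge k\}.
\end{align*}
Seat $p$ is filled in the observations in $A_p$. In the observations in $W_p$ it is revealed to be unwanted, because a seat at least as good stays empty. These two sets are disjoint.

A function $\psi:2^R\to\mathbb R$ is \emph{submodular} if $\psi(C)+\psi(C')\ge\psi(C\cup C')+\psi(C\cap C')$ for all $C,C'\subseteq R$. We always normalize $\psi(\emptyset)=0$.

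\begin{thm}\label{thm:all}
A data set has an $N$-fold replica, for some $N\ge1$, that is generated by a market if and only if
\begin{equation}\label{eq:main}
\sum_{k\ge1}\psi(E_k)\le\sum_{p\in P}\bigl[\psi(W_p\cup A_p)-\psi(W_p)\bigr]
\end{equation}
for every submodular $\psi$. The market can then be chosen with quasi-linear preferences and rivals that each have one unaided seat. Its schools may rank students differently.
\end{thm}

In particular, \eqref{eq:main} holds in every market, with no replication. For additive $\psi$ it is an accounting identity. For $\psi(C)=\min\{1,|C\cap\{r,r'\}|\}$ it gives the two-menu inequality. The whole system can be checked by a linear program with one variable for each subset of $R$. The next example shows that it contains restrictions that no comparison of two menus detects.

\begin{exmp}\label{ex:k4}
Let $R=\{12,13,14,23,24,34\}$, and let menu $jk$ have the three awards $j$, $k$ and $0$. Suppose enrollment is $2$ under menus $12,23,34$ and $3$ under menus $13,14,24$. Any change of menu withdraws a positive award, and only unaided seats are ever vacant. So \eqref{eq:withdrawn} holds for every pair, and any two observations are generated by some market.

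Let $S_j\subset R$ consist of the three menus containing the award $j\in\{1,2,3,4\}$. Put $\psi(S_j)=2$ for each $j$, and $\psi(C)=\min\{|C|,3\}$ for all other sets. This is the rank function of the cographic matroid of the complete graph on four vertices, so it is submodular. The left side of \eqref{eq:main} is $3+3+3=9$. The seat with award $j$ has $A_p=S_j$ and $W_p=\emptyset$, so it contributes $2$ to the right side. The unaided seat contributes $\psi(R)-\psi(\{12,23,34\})=0$. The right side is $8$, so no market generates these data or any replica of them.
\end{exmp}

\section{Welfare Analysis}\label{sec:welfare}

We now study the merit of the class. Without a common ranking, even introducing a scholarship can make the class worse \citep[Theorem~2]{huang}. Our statements about merit therefore assume a common ranking. The \emph{total merit} of a class is the sum of its scores $\pi_s(i)$.

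\begin{thm}\label{thm:reform}
Let $X$ and $Y$ be menus with $q\ge1$ seats each, and let
\[
\rho:=\min_{1\le x\le q}\phi_{X,Y}(x)/x.
\]
\begin{enumerate}
\item[(a)] In every market with a common ranking, total merit under $Y$ is at least $\rho$ times total merit under $X$. No larger constant has this property. If $Y$ is more generous than $X$, then $\rho\ge1/2$.
\item[(b)] The following are equivalent:
\begin{enumerate}
\item[(i)] $e(Y)\ge e(X)$ in every market;
\item[(ii)] the class under $Y$ Gale-dominates the class under $X$ in every market with a common ranking;
\item[(iii)] no withdrawn award exceeds the smallest award of $Y$.
\end{enumerate}
\end{enumerate}
\end{thm}

The safe reforms are those that replace the school's least valuable seats. If the new menu retains an unaided seat, safety requires keeping every existing scholarship at its existing amount. A tuition cut that is smaller than every gap between distinct awards withdraws all the old awards, so it is safe only if they were all equal.

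The losses do not depend on seats staying empty. One can add $q$ students at the bottom of the ranking, with scores near zero, who accept every contract of $s$ and nothing else. The school is then full under both menus, and each loss of enrollment becomes a loss of merit.

\subsection{Single-Crossing Preferences}

In Example~\ref{ex:giffen}, the rival appeals to the first and third students but not to the second. We show that this pattern is the only obstacle to monotonicity.

Fix the students, a common ranking, a finite set $\mathcal Z$ of rival contracts, and the students' preferences over $\mathcal Z\cup\{\emptyset\}$.

\begin{defn}
These preferences are \textbf{single-crossing in merit} if, for every $z\in\mathcal Z$ and every other option $z'\in\mathcal Z\cup\{\emptyset\}$, the set
\[
D(z,z'):=\{i:z\succ_iz'\text{ and }z\succ_i\emptyset\}
\]
is an interval, possibly empty, of the merit ranking.
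\end{defn}

If everyone finds all rival contracts acceptable, this is the usual requirement that the comparison of two options switch at most once along the ranking. The condition holds, for example, if $z$ is worth $\alpha_z\theta_i+\beta_z$ to student $i$, where $\theta_i$ increases with merit and $\emptyset$ is worth zero.

An \emph{extension} is a market obtained by choosing the number of seats, possibly zero, for each contract in $\mathcal Z$, and inserting contracts of $s$ into the preferences in any way that respects within-school monotonicity.

\begin{thm}\label{thm:sc}
Under a common ranking, preferences over $\mathcal Z\cup\{\emptyset\}$ are single-crossing in merit if and only if, in every extension and for all menus $X,Y$ with $Y$ more generous than $X$, the class under $Y$ Gale-dominates the class under $X$.
\end{thm}

Raising one award can start two chains of moves. The student who is attracted leaves a vacancy elsewhere, and the student who is displaced occupies a seat elsewhere. The school falls behind only if the vacancy then draws away another of its students. But the displaced student has just passed over that vacancy. Under single crossing, every later student passes over it too for as long as the school has no lead to lose.

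\section{Conclusion}\label{sec:conclude}

A school that awards scholarships by merit can enroll fewer students when it offers better terms. With universal eligibility, we have described the remaining restrictions on enrollment exactly for two menus, and up to replication for any finite list of menus. Under a common ranking, we have characterized the reforms that are safe for all preferences and the preferences for which all increases are safe.

Two questions remain open. We do not know whether replication can be dropped from Theorem~\ref{thm:all}. We also do not know which data sets are generated under a common ranking, beyond those covered by Theorem~\ref{thm:pair}(b).

\begin{thebibliography}{99}

\bibitem[Azevedo and Leshno(2016)]{al}
Azevedo, E.~M. and Leshno, J.~D. (2016). A supply and demand framework for two-sided matching markets. \emph{Journal of Political Economy}, 124:1235--1268.

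\bibitem[Bir\'o et~al.(2022)]{biro}
Bir\'o, P., Hassidim, A., Romm, A., Shorrer, R.~I., and S\'ov\'ag\'o, S. (2022). The large core of college admission markets: Theory and evidence. arXiv:2010.08631.

\bibitem[Echenique(2008)]{ech}
Echenique, F. (2008). What matchings can be stable? The testable implications of matching theory. \emph{Mathematics of Operations Research}, 33:757--768.

\bibitem[Echenique et~al.(2013)]{elsy}
Echenique, F., Lee, S., Shum, M., and Yenmez, M.~B. (2013). The revealed preference theory of stable and extremal stable matchings. \emph{Econometrica}, 81:153--171.

\bibitem[Gale and Shapley(1962)]{gs62}
Gale, D. and Shapley, L.~S. (1962). College admissions and the stability of marriage. \emph{American Mathematical Monthly}, 69:9--15.

\bibitem[Gale and Sotomayor(1985)]{gs85}
Gale, D. and Sotomayor, M. (1985). Some remarks on the stable matching problem. \emph{Discrete Applied Mathematics}, 11:223--232.

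\bibitem[Gans and Smart(1996)]{gans}
Gans, J.~S. and Smart, M. (1996). Majority voting with single-crossing preferences. \emph{Journal of Public Economics}, 59:219--237.

\bibitem[Hatfield et~al.(2016)]{hkn}
Hatfield, J.~W., Kojima, F., and Narita, Y. (2016). Improving schools through school choice: A market design approach. \emph{Journal of Economic Theory}, 166:186--211. See also the working paper, Promoting school competition through school choice, SIEPR Discussion Paper 12-019.

\bibitem[Huang(2026)]{huang}
Huang, C.~P.-C. (2026). College admissions with scholarship. arXiv:2608.08136.

\bibitem[Kelso and Crawford(1982)]{kc}
Kelso, A.~S. and Crawford, V.~P. (1982). Job matching, coalition formation, and gross substitutes. \emph{Econometrica}, 50:1483--1504.

\bibitem[Mayr and Subramanian(1992)]{ms}
Mayr, E.~W. and Subramanian, A. (1992). The complexity of circuit value and network stability. \emph{Journal of Computer and System Sciences}, 44:302--323.

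\bibitem[Ostrovsky and Paes Leme(2015)]{opl}
Ostrovsky, M. and Paes Leme, R. (2015). Gross substitutes and endowed assignment valuations. \emph{Theoretical Economics}, 10:853--865.

\bibitem[Roth and Sotomayor(1990)]{rs}
Roth, A.~E. and Sotomayor, M. (1990). \emph{Two-Sided Matching}. Cambridge University Press.

\bibitem[Studen\'y(2005)]{stu}
Studen\'y, M. (2005). \emph{Probabilistic Conditional Independence Structures}. Springer.

\bibitem[Subramanian(1994)]{sub}
Subramanian, A. (1994). A new approach to stable matching problems. \emph{SIAM Journal on Computing}, 23:671--700.

\end{thebibliography}

\newpage
\begin{appendices}
\section{Omitted Proofs}\label{sec:appen}

The \emph{seat market} is the one-to-one market between students and seats. Each seat ranks students by its school's scores and prefers any student to being vacant. Each student ranks seats as she ranks their contracts, and prefers the higher of two seats with the same contract. Lemma~\ref{lem:seats} allows us to work in this market.

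We use two classical facts about one-to-one markets with strict preferences. First, all stable matchings match the same agents \citep[Theorem~2.22]{rs}. Second, when seats are added, the student-optimal stable matching becomes weakly better for every student and weakly worse for every original seat \citep[Theorem~2.25]{rs}. In particular, matched students stay matched and vacant seats stay vacant.

Our constructions use the following object.

\begin{defn}\label{def:network}
A \textbf{network} for a data set consists of:
\begin{enumerate}
\item for each $p\in P$, a node with one input labeled $L_p$ and one output labeled $L_p\cup A_p$, where $W_p\subseteq L_p\subseteq R\setminus A_p$;
\item finitely many gates, each with two inputs labeled by incomparable sets $C,C'\subseteq R$ and two outputs labeled $C\cup C'$ and $C\cap C'$;
\item for each input with a nonempty label, an output with the same label that \textbf{feeds} it. No output feeds more than one input.
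\end{enumerate}
The network is \textbf{ordered} if it has no gates and each node can be fed only by the node of a higher seat.
\end{defn}

Lemma~\ref{lem:network} turns any network into a market that generates the data, and an ordered network into such a market with a common ranking.

\subsection{Main Results}

\subsubsection*{Proof of Theorem~\ref{thm:pair}}
\begin{proof}
\emph{(a)} Enlarge the menu from $X$ to $X\cup Y$. The number of matched students weakly rises and the number of filled rival seats weakly falls, so $e(X\cup Y)\ge e(X)$. Hence the $e(X)$ highest seats of $X\cup Y$ are filled under the menu $X\cup Y$. A seat of $Y$ that is vacant under $Y$ is also vacant under $X\cup Y$. So the $\phi_{X,Y}(e(X))$ seats of $Y$ among those highest seats are filled under $Y$.

\medskip\noindent
\emph{(b)} Let $K$ be the common intersection. The sets $X_r\setminus K$ are pairwise disjoint, and $F_r\cap K$ consists of the $k_r$ highest seats of $K$ for some $k_r$.

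We give each $p\in P$ a color $\chi(p)$. The $j$th highest seat of $K$, if it lies in $P$, gets color $j$. The seats of $F_r\setminus K$ get colors $k_r+1,\dots,e_r$, from the lowest seat to the highest. Thus $F_r$ contains exactly one seat of each color $1,\dots,e_r$.

We claim that
\begin{equation}\label{eq:color}
r'\in W_p\quad\Longrightarrow\quad\chi(p)\le e_{r'}.
\end{equation}
Choose $r$ with $p\in F_r$. Then $r\ne r'$. The highest seat $u$ of $X_{r'}\setminus F_{r'}$ satisfies $u\ge p$. By the hypothesis, in the form \eqref{eq:withdrawn}, at least $e_r-e_{r'}$ seats of $X_r\setminus X_{r'}=X_r\setminus K$ are above $u$. These seats are above $p$, so they lie in $F_r\setminus K$. Their colors exceed $\chi(p)$, whether or not $p\in K$. Therefore $e_r-\chi(p)\ge e_r-e_{r'}$, which proves \eqref{eq:color}.

Now put
\[
L_p:=\bigcup\{A_{p'}:p'\in P,\ p'>p,\ \chi(p')=\chi(p)\}.
\]
No $F_r$ contains two seats of one color, so $L_p\cap A_p=\emptyset$. If $r'\in W_p$, then $F_{r'}$ contains a seat of color $\chi(p)$ by \eqref{eq:color}, and every seat of $F_{r'}$ is above $p$. Hence $W_p\subseteq L_p$.

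If $L_p$ is nonempty, it equals $L_{p'}\cup A_{p'}$, where $p'$ is the next higher seat of the same color. Let the node of $p'$ feed the node of $p$. This is an ordered network, and Lemma~\ref{lem:network} gives the market.
\end{proof}

\subsubsection*{Proofs of Corollaries~\ref{cor:half} and~\ref{cor:curve}}
\begin{proof}
Let $Y$ be more generous than $X$. The $k$th highest seat of $Y$ is weakly above the $k$th highest seat of $X$. This is clear if their awards differ. If both awards equal $m$, then $Y$ has at least as many awards exceeding $m$ as $X$ has, so its $k$th seat has a weakly smaller index. Consequently, the $x$ highest seats of $X\cup Y$ include at least as many seats of $Y$ as of $X$. Thus $\phi_{X,Y}(x)\ge x/2$, and Corollary~\ref{cor:half} follows from Theorem~\ref{thm:pair}(a).

In Corollary~\ref{cor:curve}, any two menus intersect in the $q-c$ unaided seats. For $r<r'$, their union consists, from the top, of $c$ seats of $X_{r'}$ only, then $c$ seats of $X_r$ only, then the common seats. Hence
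\[
\phi_{X_r,X_{r'}}(x)=\max\{\min\{x,c\},\,x-c\},\qquad
\phi_{X_{r'},X_r}(x)=\max\{0,\,x-c\}.
\]
The two parts of Theorem~\ref{thm:pair} give the result.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:all}}
\begin{proof}
In the $N$-fold replica, seat $(m,j)$ has the same sets $A$ and $W$ as the original seat $(m,\lceil j/N\rceil)$, and each set $E_k$ is repeated $N$ times. Replication therefore multiplies both sides of \eqref{eq:main} by $N$.

\medskip\noindent
\emph{(Only-if part.)} We may assume that the data set itself is generated by a market. For each $r$, let $\mu^r$ be a stable matching of the seat market under $X_r$. For a rival seat $p$, let $A_p$ be the set of observations in which it is filled, and let $W_p:=R\setminus A_p$. Let $Q$ consist of $P$ and the rival seats, and let $b$ be the number of rival seats.

If $p\in Q$ and $r\in W_p$, then every student strictly prefers her assignment in $\mu^r$ to $p$. For a rival seat this follows from stability. For $p\in P$ it follows because some seat $u\ge p$ of $X_r$ is vacant.

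Fix a student $i$ and a seat $p\in Q$, and define
\begin{align*}
U&:=\{r:\mu^r_i=p\},\\
G&:=\{r:\mu^r_i\succ_ip\},\\
H&:=W_p\cup\{r:\text{in $\mu^r$, seat $p$ is held by $i$ or by a student it ranks below $i$}\}.
\end{align*}
We have $U\subseteq H$ and $U\cap G=\emptyset$. Stability and the preceding paragraph give $H\setminus U\subseteq G$. Hence $G\cup H=G\cup U$ and $G\cap H=H\setminus U$, and submodularity gives
\begin{equation}\label{eq:local}
\psi(G\cup U)-\psi(G)\le\psi(H)-\psi(H\setminus U).
\end{equation}

We sum \eqref{eq:local} over all pairs $(i,p)$. For fixed $i$, unacceptable seats contribute zero to the left side. Taking the acceptable seats from best to worst, the left sides telescope to $\psi(J_i)$, where $J_i$ is the set of observations in which $i$ is matched. For fixed $p$, taking the students from lowest to highest score, the right sides telescope to $\psi(W_p\cup A_p)-\psi(W_p)$. Moving the terms of the rival seats to the left, we obtain
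\[
\sum_{i\in\mathcal I}\psi(J_i)+\sum_{p\in Q\setminus P}\psi(W_p)-b\,\psi(R)
\le\sum_{p\in P}\bigl[\psi(W_p\cup A_p)-\psi(W_p)\bigr].
\]
In observation $r$, the number of matched students plus the number of vacant rival seats is $e_r+b$. So $r$ belongs to exactly $e_r+b$ of the sets in the first two sums. By Lemma~\ref{lem:uncross}, these sums total at least $b\,\psi(R)+\sum_k\psi(E_k)$. This proves \eqref{eq:main}.

\medskip\noindent
\emph{(If part.)} Consider the real vector space with a basis vector $[C]$ for each nonempty $C\subseteq R$, and put $[\emptyset]:=0$. Define
\begin{align*}
g(C,C')&:=[C]+[C']-[C\cup C']-[C\cap C'],\\
d&:=\sum_{p\in P}\bigl([W_p\cup A_p]-[W_p]\bigr)-\sum_k[E_k].
\end{align*}
The submodular functions are the linear functionals that are nonnegative on every $g(C,C')$. By \eqref{eq:main}, each of them is nonnegative on $d$. Farkas' lemma shows that $d$ is a nonnegative combination of the vectors $g(C,C')$. All these vectors are integral, so the coefficients can be chosen rational. Since $g$ vanishes on comparable pairs, there are $N\ge1$ and a finite list of incomparable pairs $(C_\gamma,C'_\gamma)$, with repetitions allowed, such that $Nd=\sum_\gamma g(C_\gamma,C'_\gamma)$.

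Replace the data by their $N$-fold replica. In terms of the replica's sets, this identity reads
\begin{multline*}
\sum_{p\in P}[W_p\cup A_p]+\sum_\gamma\bigl([C_\gamma\cup C'_\gamma]+[C_\gamma\cap C'_\gamma]\bigr)\\
=\sum_{p\in P}[W_p]+\sum_\gamma\bigl([C_\gamma]+[C'_\gamma]\bigr)+\sum_k[E_k].
\end{multline*}
Take $L_p:=W_p$ and one gate for each $\gamma$. The identity shows that every nonempty set labels at least as many outputs as inputs. We can therefore feed the inputs with nonempty labels by distinct outputs with the same labels. Lemma~\ref{lem:network} gives the market.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:reform}}
\begin{proof}
Consider a market with common ranking $i_1,\dots,i_n$. Let $x_k$ and $y_k$ be the numbers of students among $i_1,\dots,i_k$ who attend $s$ under $X$ and under $Y$. The stable matching is a serial dictatorship (Lemma~\ref{lem:seats}), so these are the enrollments in the market that contains only those $k$ students. By Theorem~\ref{thm:pair}(a),
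\begin{equation}\label{eq:prefix}
y_k\ge\phi_{X,Y}(x_k)\ge\rho\,x_k\qquad\text{for all }k.
\end{equation}

Next, fix any $x\le q$ and put $y:=\phi_{X,Y}(x)$. Since $\phi_{Y,X}(y)\le y\le x$, Theorem~\ref{thm:pair}(b) gives a market $\mathcal M_x$ with a common ranking in which $e(X)=x$ and $e(Y)=\phi_{X,Y}(x)$.

\medskip\noindent
\emph{(a)} Put $\pi_s(i_{n+1}):=0$. Total merit under $X$ equals $\sum_k\bigl(\pi_s(i_k)-\pi_s(i_{k+1})\bigr)x_k$, and the same formula with $y_k$ holds under $Y$. The coefficients are nonnegative, so \eqref{eq:prefix} gives the bound.

For tightness, take $\mathcal M_x$ with $x$ attaining the minimum that defines $\rho$. Place all scores in $[1,1+\eta]$ without changing their order. The ratio of total merits is then at most $(1+\eta)\rho$, and $\eta>0$ is arbitrary. The last assertion follows from Corollary~\ref{cor:half}.

\medskip\noindent
\emph{(b)} Suppose (iii) holds. By \eqref{eq:seat}, every seat of $Y$ is above every seat of $X\setminus Y$. Thus $\phi_{X,Y}(x)=x$ for all $x\le q$. Theorem~\ref{thm:pair}(a) gives (i), and \eqref{eq:prefix} gives (ii).

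Suppose (iii) fails. Then some seat of $X\setminus Y$ is above some seat of $Y$, so $\phi_{X,Y}(q)<q$. The market $\mathcal M_q$ violates both (i) and (ii).
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:sc}}
\begin{proof}
\emph{(Sufficiency of single crossing.)} We can pass from $X$ to $Y$ by raising one award at a time, and Gale domination is transitive. So assume that $Y$ replaces one award $m$ of $X$ by $m'>m$.

Run the serial dictatorships under $X$ (the old run) and under $Y$ (the new run) side by side. Regard the remaining supply in each run as a multiset of options, starting with $|\mathcal I|+2$ copies of $\emptyset$. We show that, until the two supplies coincide, they have the form $Z+\{u\}$ in the old run and $Z+\{v\}$ in the new run, with $u\ne v$. The common part $Z$ then always contains $\emptyset$. Initially $u=(s,m)$ and $v=(s,m')$. Once the supplies coincide, they coincide in all later steps.

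Let $z$ be the next student's best option in $Z$. In terms of her preference, there are four cases.
\begin{enumerate}
\item If $z\succeq u$ and $z\succeq v$, she takes $z$ in both runs, and $(u,v)$ is unchanged.
\item If $u\succ z$ and $v\succ z$, she takes $u$ in the old run and $v$ in the new run, and the supplies coincide.
\item If $v\succ z\succeq u$, she takes $z$ in the old run and $v$ in the new run. The pair becomes $(u,z)$.
\item If $u\succ z\succeq v$, she takes $u$ in the old run and $z$ in the new run. The pair becomes $(z,v)$.
\end{enumerate}
This proves the assertion about the supplies. We claim that, while they differ, one of the following holds.
\begin{enumerate}
\item[(I)] Both $u$ and $v$ are contracts of $s$, and $v$ has the larger award.
\item[(II)] $v=\emptyset$.
\item[(III)] $v$ is a rival contract, and some student $i$ who has already chosen prefers $v$ to every other option in the old run's supply. Moreover, either $u$ is a contract of $s$, or some student $j$ who chose after $i$ prefers $u$ to $v$.
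\end{enumerate}
Initially (I) holds. The old run's supply only shrinks, so case~1 preserves the claim. In case~2 there is nothing to prove.

Consider case~4. It is impossible under (I), by within-school monotonicity, and it preserves (II). Under (III), either $z=v$ and the supplies coincide, or the current student prefers $z$ to $v$. In the latter event, (III) holds for $(z,v)$ with the same $i$ and with the current student as $j$.

Consider case~3. It is impossible under (II), because $z\succeq\emptyset$. Suppose (III) holds and $u$ is not a contract of $s$. Then $i$ and the current student belong to $D(v,u)$, while $j$, who lies between them, does not. This contradicts single crossing. Hence $u$ is a contract of $s$ whenever case~3 occurs. If $z=u$, the supplies coincide. If $z$ is another contract of $s$, then $z\succ u$, so (I) holds. If $z=\emptyset$, then (II) holds. If $z$ is a rival contract, it is the current student's best option in $Z+\{u\}$, so (III) holds with her as $i$. The claim follows.

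While the supplies differ, the number of students so far admitted to $s$ in the new run, minus the number in the old run, equals
\[
\mathbf 1\{u\text{ is a contract of }s\}-\mathbf 1\{v\text{ is a contract of }s\}.
\]
This is nonnegative under each of (I)--(III). When the supplies coincide, the difference is zero. Thus the new class Gale-dominates the old one.

\medskip\noindent
\emph{(Necessity of single crossing.)} Suppose $i,j,k$ are in decreasing order of merit, with $i,k\in D(z,z')$ and $j\notin D(z,z')$. Give $z$ one seat for each member of $D(z,z')$ ranked above $k$. Give $z'$ a total of $|\mathcal I|$ seats if it is a rival contract. Give all other rival contracts no seats.

Insert the contracts $(s,2)$, $(s,1)$ and $(s,0)$ as follows. Student $i$ ranks $(s,2)$ first and finds the other two unacceptable. Student $j$ ranks $(s,2)$ and $(s,1)$ first and second, and finds $(s,0)$ unacceptable. Student $k$ ranks all three immediately below $z$. Every other student finds all three unacceptable.

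Under the menu $\{1,0\}$, every member of $D(z,z')$ above $k$ takes $z$, student $j$ takes $(s,1)$, and $k$ finds $z$ full and takes $(s,0)$. The class is $\{j,k\}$. Under the menu $\{2,0\}$, student $i$ takes $(s,2)$, student $j$ takes $z'$ or $\emptyset$, and one seat of $z$ remains for $k$, who takes it. The class is $\{i\}$, which does not Gale-dominate $\{j,k\}$.
\end{proof}

\subsection{Technical Lemmas}

\begin{lemma}\label{lem:seats}
A matching is stable if and only if it is induced by a stable matching of the seat market. Consequently, stable matchings exist, they all fill the same seats, and the filled seats of a school are its highest ones. Under a common ranking the stable matching is unique. It is the serial dictatorship in which students, in merit order, take their best remaining seat or $\emptyset$.
\end{lemma}

\begin{proof}
We show that $\mu$ is stable if and only if the following hold:
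\begin{enumerate}
\item[(S1)] $\mu_i\succeq_i\emptyset$ for every $i$;
\item[(S2)] at most $n_t(m)$ students hold $(t,m)$, for every $t$ and every $m\ge0$;
\item[(S3)] if $i$ prefers an offered contract $(t,m)$ to $\mu_i$, then it is held by $n_t(m)$ students whose scores at $t$ exceed hers.
\end{enumerate}

Suppose $\mu$ is stable. Then (S1) holds, and so does (S2) for $m>0$. If (S3) fails for some $m>0$, then $i$ holds no larger award at $t$, and $\ch_t$ selects her contract $(t,m)$ when it is added to $\mu_t$. This contradicts stability. Next, suppose a student holds $(t,0)$ or prefers it to her assignment. She then prefers every positive award at $t$ to her assignment, so all these awards are taken. The capacity left for $(t,0)$ is therefore $n_t(0)$. This gives (S2) for $m=0$, and the same blocking argument gives (S3) for $m=0$.

Conversely, suppose (S1)--(S3) hold. By (S2), $\ch_t(\mu_t)=\mu_t$. Let $Z$ be a set of contracts at $t$ that their students prefer to their assignments. Going down through the positive amounts, (S2) and (S3) show that $\ch_t(\mu_t\cup Z)$ selects exactly the contracts of $\mu_t$ at each amount. If $Z$ contains an unaided contract, then all positive awards at $t$ are taken, by (S3) and within-school monotonicity. The remaining capacity is then $n_t(0)$, and by (S3) it goes to better students. So no member of $Z$ is selected, and $\mu$ is stable.

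Given (S1)--(S3), place the holders of each contract in its seats in merit order, starting with the highest seat. The result is stable in the seat market. Conversely, a stable matching of the seat market satisfies (S1)--(S3).

Existence follows from \citet{gs62}, and invariance of the filled seats from the first classical fact above. A student seated below a vacant seat of her own school would block with that seat, so the filled seats are the highest ones. Under a common ranking, induction down the ranking shows that each student must receive her best option not held by a better student. This last observation is also Claim~1 of \citet{huang}.
\end{proof}

\begin{lemma}\label{lem:uncross}
Let $C_1,\dots,C_n\subseteq R$, and suppose each $r$ belongs to exactly $f(r)$ of these sets. For every submodular $\psi$,
\[
\sum_{j=1}^n\psi(C_j)\ge\sum_{k\ge1}\psi(\{r:f(r)\ge k\}).
\]
\end{lemma}

\begin{proof}
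This is the standard uncrossing argument. Replacing two incomparable sets by their union and intersection preserves $f$, does not increase the left side, and strictly increases $\sum_j|C_j|^2$. After finitely many replacements the sets form a chain. Its nonempty members are the nonempty sets $\{r:f(r)\ge k\}$ for $k\ge1$.
\end{proof}

\begin{lemma}\label{lem:network}
A data set that has a network is generated by a market with quasi-linear preferences and rivals that each have one unaided seat. If the network is ordered, the market can be chosen with a common ranking.
\end{lemma}

\begin{proof}
Create a rival with one unaided seat for each output, and give it the label of that output. We specify preferences by listing the acceptable contracts from best to worst.

For each $p=(m,j)\in P$, let $h$ be the rival that feeds its node and let $o$ be the rival at its output. Create a student
\[
i_p:\quad h,\quad\text{the contracts }(s,m')\text{ with }m'\ge m\text{ in decreasing order},\quad o.
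\]
Omit $h$ if $L_p=\emptyset$. For each gate $\gamma$ with input labels $C,C'$, let $h,h'$ be the rivals that feed these inputs. Let $o,o'$ be the rivals at its outputs labeled $C\cup C'$ and $C\cap C'$. Create two students
\[
a_\gamma:\quad h,\ h',\ o;\qquad\qquad a'_\gamma:\quad h',\ o'.
\]
No list repeats a rival, since the labels at any one node or gate are distinct. The preferences are quasi-linear because no rival offers a scholarship.

Each rival is last on the list of exactly one student, its \emph{owner}, and it ranks her first. The rival $h'$ of a gate ranks $a_\gamma$ above $a'_\gamma$. School $s$ ranks $i_p$ above $i_{p'}$ whenever $p>p'$. The rankings are otherwise arbitrary. In an ordered network, each rival is listed only by its owner and possibly by the student of one lower seat. All schools can then use the ranking of $s$.

Fix $r\in R$, and define a matching of the seat market under $X_r$ as follows.
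\begin{itemize}
\item Student $i_p$ takes $h$ if $r\in L_p$, seat $p$ if $r\in A_p$, and $o$ otherwise.
\item Student $a_\gamma$ takes $h$ if $r\in C$, takes $h'$ if $r\in C'\setminus C$, and takes $o$ otherwise.
\item Student $a'_\gamma$ takes $h'$ if $r\in C\cap C'$, and $o'$ otherwise.
\end{itemize}
A rival is taken by its owner exactly when $r$ is not in its label. When $r$ is in its label, at most one other student takes it, and otherwise no other student does. So the matching is feasible. It is individually rational, and it fills exactly the seats $F_r$ at $s$.

We check that there is no blocking pair. Suppose a student prefers a rival to her assignment. Then either $r$ is not in that rival's label, and its owner holds it, or the student is $a'_\gamma$ and $r\in C'\setminus C$, and $a_\gamma$ holds it. In both cases the holder is ranked higher.

Only the students $i_p$ find $s$ acceptable. If $r\in L_p$, then $i_p$ has her first choice. If $r\in A_p$, every seat of $X_r$ above $p$ lies in $F_r$ and is held by a better student. In the remaining case, $r\notin A_p\cup W_p$. Then $p\notin X_r$, and every seat of $X_r$ above $p$ lies in $F_r$. By \eqref{eq:seat}, every seat of $X_r$ that $i_p$ finds acceptable is above $p$, so it too is held by a better student.

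The matching is therefore stable, and $e(X_r)=e_r$ by Lemma~\ref{lem:seats}.
\end{proof}

\end{appendices}
\end{document}
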